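\documentclass{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{esa}{Guiding example}

\title[Lower confidence bounds from mergeable summaries]{Lower confidence bounds for the number of different objects from mergeable summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how close to the number $F_0$ of distinct objects a lower confidence bound of level $1-2^{-a}$ can be when it is read from an $s$-bit mergeable summary. The merge may be any function of the two states and of shared randomness, and it must work on every merge tree. Validity is required on all inputs.

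On inputs made of $n$ objects without repetitions, with $n$ large in terms of $a$ and $s\ge(\log_2a+2)^2$, the optimal distance from $n$ on the $\log_2$ scale is $\frac12\log_2^2a+O(\log a\log s)$. For the Chernoff intervals of Aletti, with a fixed number of registers, the distance is at least linear in $a$. On the same inputs, the best bound that is never wrong is $2^{\sqrt{2\log_2n}}$ up to a factor polynomial in $s$, provided $s\ge2\log_2n$. If accuracy is also required under arbitrary repetitions, it drops to $\Theta(s\log(n/s))$ for $C\log n\le s\le n/2$. The impossibility results assume no algebraic law for the merge.
\end{abstract}
\maketitle

\section{Introduction}
The number $F_0$ of distinct objects in a large data set is usually estimated by summarizing the parts of the data separately and merging the summaries. Some applications need a lower bound on $F_0$ that is almost never, or never, wrong. For instance, provable lower bounds on join sizes take distinct counts as an input, and they become probabilistic when these counts come from sketches \cite{Sto26}. We study how good such a bound can be. Throughout, $\lg=\log_2$.

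\subsubsection*{State of the art.}
Aletti \cite{Ale19} gave Chernoff confidence intervals for $F_0$ from $a_0$ Flajolet--Martin registers \cite{FM85}. His lower endpoint lies at a distance $h_d$ from the point estimate, on a scale that is asymptotically logarithmic. Its level is $1-2^{-a}$, where
\begin{equation}\label{eq:aletti}
a\ln2=a_0\max_{0<t<1}\big[(h_d+\gamma)t-\ln\Gamma(1-t)\big]\le a_0h_d .
\end{equation}
Here $\gamma$ is Euler's constant, and the inequality follows from $\ln\Gamma(1-t)\ge\gamma t$. He also singles out associativity, commutativity and idempotence of the merge as the basis of these algorithms. This suggests asking how much of the loss in \eqref{eq:aletti} remains if we keep merging and give up the three laws.

For a small relative error $\varepsilon$, failure probability $2^{-a}$ costs order $a/\varepsilon^2$ bits, besides a term that depends on the universe \cite{JW13,Bla18}. Optimal constants for memory against variance are known for the linearizable sketches, which obey the three laws \cite{PW21,JWY26}. Brody and Woodruff \cite{BW11} proved that accurate one-sided estimation of norms other than $\ell_1$ needs linear space; see also \cite{INW21}. Chakrabarti and Kale \cite{CK16} proved an $\Omega(n/\alpha)$ space bound for deterministic $\alpha$-approximation of $F_0$ over $n$ possible objects.

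Bounds that apply to all sequential algorithms cannot answer our question. Indeed, hash the objects to $\{1,\dots,K\}$, and increase a counter $c$ whenever the next hash value is $c+1$. Then $c\le F_0$ always, and $c$ reaches $K$ after at most $K^2$ distinct objects on average. So a sequential algorithm certifies order $\sqrt{F_0}$ objects with logarithmic memory. General merge rules were formalized in \cite{FMSSS10,ACHPWY13}, and \cite{FMSSS10} compares them with sequential algorithms. We know of no earlier result on one-sided distinct counting that is specific to general merge rules.

\subsubsection*{Original contribution.}
We allow any merge that is a function of two $s$-bit states and of shared randomness. The confidence level must hold on all inputs, and accuracy must hold on all merge trees.

The main result, Theorem~\ref{thm:main}, measures accuracy on inputs with $n$ objects and no repetitions. If $a\ge 2$, $s\ge(\lg a+2)^2$ and $2\lg n\ge(\lg a+3)^2$, the best lower bound of level $1-2^{-a}$ is
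\[
n\,2^{-\frac12\lg^2a+O(\lg a\lg s)} .
\]
Thus the distance in \eqref{eq:aletti} can be reduced from order $a/a_0$ to order $\lg^2a$, and the constant $\frac12$ is optimal whenever $s=a^{o(1)}$. At level one, with $s\ge2\lg n$, the best bound is $2^{\sqrt{2\lg n}}$ up to a factor $O(s^6)$.

Theorem~\ref{thm:rep} shows that repetitions change the answer at level one. With $s=\lceil\lg^2n\rceil$ bits, for example, the number of objects that can be certified is as follows.
\begin{center}
\begin{tabular}{lll}
merge & inputs for accuracy & best bound of level one\\ \hline
associative and commutative & with or without repetitions & $s$\\
arbitrary & with repetitions & $\Theta(s\lg n)$\\
arbitrary & without repetitions & $2^{(1+o(1))\sqrt{2\lg n}}$
\end{tabular}
\end{center}
The first line is a standard pigeonhole argument. The main tool for the last line is Proposition~\ref{prop:scheme}, which holds for any binary operation on $2^s$ states. It says that a likely outcome of a random balanced product of $2^H$ factors also occurs for a product with only $O((s+H)^62^{\sqrt{2H}})$ different subproducts at each height.

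Some ingredients are borrowed. Pairing matching labels in stages recalls the sieves of Wagner \cite{Wag02} and Kuperberg \cite{Kup05}. The hitting sets in Appendix~\ref{app:proof} are $\varepsilon$-nets \cite{HW87}. The symmetry argument in Section~\ref{sec:rep} is a version of the sampling lemma \cite{GW01}, and small determining sets for sketches that depend only on the set of objects appear in \cite{CNSSS24}. The moving base in that section comes from \cite{KNW10}.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:alg} describes and analyzes the algorithm. The main theorem opens Section~\ref{sec:main}. Section~\ref{sec:rep} treats repeated objects. The Supplementary Material at the end proves Proposition~\ref{prop:scheme}.

\section{Description of the model and of its parameters}\label{sec:model}
Objects are positive integers. An \emph{input} is a finite ordered binary tree whose leaves are labelled by objects; its internal nodes record the order of the merges. Its number of different labels is $F_0$. The input is \emph{repetition-free} if all its labels are different.

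\begin{definition}
Let $s\ge1$ be an integer. An \emph{$s$-bit summary} is a set $S$ of at most $2^s$ states together with a random triple of maps
\[
\phi:\{1,2,\dots\}\to S,\qquad *:S\times S\to S,\qquad g:S\to[0,\infty),
\]
drawn once and independently of the input. The \emph{value} of a leaf labelled $o$ is $\phi(o)$. The value of an internal node is $x*y$, where $x$ and $y$ are the values of its children. The output $\hat F$ is $g$ applied to the value of the root.

For $0<a\le\infty$, the summary has \emph{level $1-2^{-a}$} if $P(\hat F>F_0)\le2^{-a}$ for every input.
\end{definition}

As in \cite{Ale19}, hash functions are ideal and are not charged to the memory. A merge has no private coins and does not know its position in the tree. There are countably many inputs, so at level one ($a=\infty$) almost every triple satisfies $\hat F\le F_0$ on all inputs simultaneously.

\begin{definition}
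$L(n,s,a)$ is the supremum of the numbers $\lambda$ for which some $s$-bit summary of level $1-2^{-a}$ satisfies $P(\hat F\ge\lambda)\ge\frac34$ on every repetition-free input with $F_0\ge n$. The quantity $L^*(n,s)$ is defined in the same way, with $a=\infty$ and with all inputs that have $F_0\ge n$.
\end{definition}

The summary may depend on $n$, which only strengthens the impossibility results. Remark~\ref{rem:alln} removes this dependence from the algorithm of the next section. All our hard inputs use at most $8n^2$ possible objects.

\section{Description of the algorithm}\label{sec:alg}
Fix an integer $J\ge0$ and a rate $p\in(0,1]$, and put $K=2^J$. The hash function keeps each object with probability $p$, and it assigns to a kept object a uniform \emph{letter} in $\{0,1\}^J$.

Let $w$ be a word over the alphabet $\{0,1\}^j$, with $j\ge1$. Scan $w$ from left to right, and write down $u$ for each adjacent pair of letters of the form $(u0,u1)$. This gives a word $D(w)$ over $\{0,1\}^{j-1}$. For an input, let $w_J$ be the word formed by the letters of its kept leaves, and put
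\[
w_{j-1}=D(w_j),\qquad j=J,\dots,1 .
\]
The alphabet of $w_0$ has a single letter, the empty string.

The \textbf{state} records, for each $j$, the first and the last letter of $w_j$, or the fact that $w_j$ is empty. The \textbf{query} asks whether $w_0$ is nonempty. In that case we say that the summary \emph{fires}.

\begin{esa}
Let $J=2$ and $w_2=(00,01,11,10,11)$. The pairs $(00,01)$ and $(10,11)$ give $w_1=(0,1)$, and this pair gives one letter of $w_0$. The summary fires, and all four hash values have occurred.
\end{esa}

We now describe the \textbf{merge}. Let $v_j$ and $w_j$ be the words of the left and of the right operand. By downward induction on $j$, the words of their concatenation are $v_jm_jw_j$, where $m_J$ is empty and
\[
m_{j-1}=D\big(\mathrm{last}(v_j)\;m_j\;\mathrm{first}(w_j)\big),
\]
with missing letters omitted. The two states determine all the $m_j$, and hence the state of the concatenation. The merge is associative because concatenation is.

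\begin{esa}[Continued]
Split the word into $v_2=(00,01,11,10)$ and $w_2=(11)$. Then $v_1=(0)$ and $w_1$ is empty. The merge computes $m_1=D(10,11)=(1)$ and then $m_0=D(0,1)$, which is nonempty.
\end{esa}

\subsection{Mathematical and statistical analysis of the algorithm}
The number of states is at most $\prod_{j=0}^J(4^j+1)\le2^{J(J+1)+2}$.

If a letter $u$ occurs in $w_j$, then by induction all its extensions to length $J$ occur in $w_J$. So the summary fires only if each of the $K$ letters belongs to some object of the input, and this forces $F_0\ge K$. A union bound over the choice of these $K$ different objects gives, for every input,
\begin{equation}\label{eq:fire}
P(\text{fire})\le(F_0\,p/K)^K .
\end{equation}

On a repetition-free input the hash values are independent. Consider an infinite word $w$ of independent uniform letters of $\{0,1\}^j$. Cut it after each adjacent pair whose last bits are $0,1$. The pieces are independent and have mean length $4$. The last two letters of a piece share their first $j-1$ bits with probability $2^{-(j-1)}$, independently of its length, and then the shared prefix is uniform. Hence the letters of $D(w)$ are independent and uniform. They are also independent of the gaps between the positions at which they are produced, and these gaps have mean $2^{j+1}$.

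Let $\tau_j$ be the length of the shortest prefix of such a word that produces a letter after $j$ applications of $D$. Then $\tau_0=1$, and $\tau_j$ is a sum of $\tau_{j-1}$ gaps that are independent of $\tau_{j-1}$. Therefore $E\tau_J=\prod_{j=1}^J2^{j+1}=2^{J(J+3)/2}$, and the expected number of leaves needed to fire is $2^{J(J+3)/2}/p$. By Markov's inequality, a repetition-free input with at least $n$ leaves fires with probability at least $\frac34$ if
\begin{equation}\label{eq:rate}
np\ge2^{J(J+3)/2+2}.
\end{equation}

Suppose that $(J+2)^2\le2\lg n$. Then \eqref{eq:rate} holds with $p=1$, and reporting $K$ upon firing, and $0$ otherwise, has level one. Alternatively, choose $p\le1$ with equality in \eqref{eq:rate} and report $K/(2p)$ upon firing. By \eqref{eq:fire}, this exceeds $F_0$ with probability at most $2^{-K}$. These facts give the following lemma.

\begin{lemma}\label{lem:alg}
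If $(J+2)^2\le2\lg n$ and $s\ge J(J+1)+2$, then
\[
L(n,s,\infty)\ge2^J,\qquad L(n,s,2^J)\ge n\,2^{-J(J+1)/2-3}.
\]
Both bounds are achieved with an associative merge.
\end{lemma}

\begin{remark}\label{rem:alln}
To serve all $n\le N$ at once, run one copy for each admissible power of two $n\le N$ and report the largest output. This multiplies the memory by at most $\lg N$ and preserves level one. For the second version, with $J$ fixed, \eqref{eq:fire} bounds the total error probability by $\sum_{i\ge1}2^{-iK}\le2^{1-K}$.
\end{remark}

\section{Lower confidence bounds for $F_0$}\label{sec:main}
The main result states that no merge rule does much better than Lemma~\ref{lem:alg}.

\begin{theorem}\label{thm:main}
Let $n,s,H$ be positive integers with $2^H\le n$, and put $M=s+H$. If $2^{17}M^82^{\sqrt{2H}}\le a\le\infty$, then
\begin{equation}\label{eq:main}
L(n,s,a)\le2^{12}M^6\,2^{\sqrt{2H}}\,\lceil n2^{-H}\rceil .
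\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $2\le a<\infty$, $s\ge(\lg a+2)^2$ and $2\lg n\ge(\lg a+3)^2$, then, with an absolute implied constant,
\[
\lg\frac{n}{L(n,s,a)}=\tfrac12\lg^2a+O(\lg a\,\lg s).
\]
\item[(ii)] If $n\ge4$ and $s\ge2\lg n$, then
\[
\tfrac18\,2^{\sqrt{2\lg n}}\le L(n,s,\infty)\le2^{17}s^6\,2^{\sqrt{2\lg n}} .
\]
\end{enumerate}
\end{theorem}

The proof rests on a statement about a single binary operation $*$ on a set $S$ with $|S|\le2^s$. Given a probability $\nu_0$ on $S$, let $\nu_h$ be the law of $y*z$ for independent $y,z\sim\nu_{h-1}$. A \emph{scheme} is a sequence of \emph{layers} $P_0,\dots,P_H\subseteq S$ such that, for $h\ge1$, every element of $P_h$ is a product $y*z$ with $y,z\in P_{h-1}$.

\begin{proposition}\label{prop:scheme}
Let $H\ge1$, $M=s+H$ and $Q=\lfloor2^{12}M^62^{\sqrt{2H}}\rfloor$. If $G\subseteq S$ and $\nu_H(G)\ge\frac14$, there is a scheme such that $P_H$ meets $G$, every layer has at most $Q$ elements, and $\nu_0(y)\ge2^{-7M}$ for all $y\in P_0$.
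\end{proposition}

The proposition is proved in Appendix~\ref{app:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=\lceil n2^{-H}\rceil$. Suppose that a summary of level $1-2^{-a}$ satisfies $P(\hat F>Qb)\ge\frac34$ on every repetition-free input with $F_0\ge n$. We show that $a<2^{17}M^82^{\sqrt{2H}}$, which proves \eqref{eq:main}.

\smallskip\noindent\textbf{First step: an input with many objects.}
A \emph{block} is a tree of a fixed shape with $b$ leaves, labelled independently and uniformly from $\{1,\dots,8n^2\}$. Merge $2^H$ independent blocks along a complete binary tree. This input has between $n$ and $2n$ leaves, and it is repetition-free with probability at least $\frac34$. So $\hat F>Qb$ with probability at least $\frac9{16}>\frac12$.

For a fixed triple $(\phi,*,g)$, let $\nu_0$ be the law of the value of a block, and let $G=\{x:g(x)>Qb\}$. We have shown that $E\,\nu_H(G)\ge\frac12$. Call the triple \emph{good} if $\nu_H(G)\ge\frac14$. It is good with probability at least $\frac13$.

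\smallskip\noindent\textbf{Second step: an input with few objects.}
We build $H+1$ lists of $Q$ trees each. List $0$ consists of independent blocks. Each tree of list $h$ is obtained by joining an ordered pair of trees of list $h-1$, chosen uniformly with replacement and independently of everything else. The input is the first tree of list $H$. It is independent of the triple and has $F_0\le Qb$. Hence the value of its root lies in $G$ with probability at most $2^{-a}$.

Fix a good triple and a scheme given by Proposition~\ref{prop:scheme}. Write each layer as a list of exactly $Q$ states, with repetitions if needed, so that the first state of the last layer is in $G$. The blocks take the values listed in layer $0$ with probability at least $2^{-7MQ}$. The random pairs reproduce the products of the scheme with probability at least $Q^{-2QH}$. Since $M\ge2$, we have $\lg Q\le12+6\lg M+\sqrt{2H}\le11M$. Therefore
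\[
2^{-a}\ge\tfrac13\,2^{-7MQ-22M^2Q}\ge2^{-27M^2Q},
\]
and $27M^2Q<2^{17}M^82^{\sqrt{2H}}$, as required.

\smallskip\noindent\textbf{Third step: the consequences.}
For (i), Lemma~\ref{lem:alg} with $J=\lceil\lg a\rceil$ gives $\lg(n/L)\le\frac12\lg^2a+O(\lg a)$. For the converse, put $t=\lg a-17-8\lg(2s)$. If $t<2$, then $\lg a=O(\lg s)$, and the trivial bound $L\le n$ suffices. Otherwise take $H=\lfloor t^2/2\rfloor$. Then $H\le s$, $2^H\le n$ and $2^{17}M^82^{\sqrt{2H}}\le a$. By \eqref{eq:main}, $L\le2an2^{-H}$, so
\[
\lg(n/L)\ge H-\lg a-1\ge\tfrac12\lg^2a-O(\lg a\lg s).
\]

For (ii), use Lemma~\ref{lem:alg} with $J=\lfloor\sqrt{2\lg n}\rfloor-2$, and use \eqref{eq:main} with $H=\lfloor\lg n\rfloor$, for which $M\le\frac32s$ and $b\le2$.
\end{proof}

\subsection{Connection with the semilattice laws}
The merge of Section~\ref{sec:alg} is associative but not commutative. One cannot keep both laws. The argument is the pigeonhole argument used for integer cones in \cite{ES06}.

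\begin{proposition}\label{prop:comm}
If an $s$-bit summary of level one has an associative and commutative merge, then $\hat F\le s$ almost surely on every input.
\end{proposition}
\begin{proof}
Fix a triple that is valid on all inputs, and let $x$ be the value of the root. Write $x=\prod_{o\in W}\phi(o)^{e_o}$, with all $e_o\ge1$ and with $W$ as small as possible. Then $g(x)\le|W|$. For nonempty $A\subseteq W$, let $x_A$ be the product restricted to $A$. If $x_A=x_B$ with $A\not\subseteq B$, we can replace $x_A$ by $x_B$ and express $x$ with the smaller set $(W\setminus A)\cup B$. So the $x_A$ are all different. Thus $2^{|W|}-1\le2^s$, and $|W|\le s$.
\end{proof}

An $s$-bit bitmap attains this bound when $n\ge s\ln(4s)$, since it is then full with probability at least $\frac34$. The proposition applies to the registers of \cite{Ale19}, with hash values of finite length, whatever estimator is used.

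\section{Inputs with repeated objects}\label{sec:rep}
The algorithm of Section~\ref{sec:alg} is valid on all inputs, but we proved its accuracy only without repetitions. At level one this restriction is necessary.

\begin{theorem}\label{thm:rep}
If $1\le s\le n/2$, then $L^*(n,s)\le32\,s\lg(n/s)$. If also $s\ge\max(4\lg n,1028)$, then $L^*(n,s)\ge2^{-14}s\lg(n/s)$.
\end{theorem}

\begin{proof}
\textbf{First step: the hard input.}
Put $d=\lceil\lg(n/s)\rceil$ and $r_j=s2^j$. A random tree of \emph{order $0$} is one leaf with a uniform label in $\{1,\dots,8n^2\}$. For $j=1,\dots,d$, given the lists $B_1,\dots,B_{j-1}$, let $B_j$ be a list of $r_j$ independent trees of order $j-1$. Given $B_1,\dots,B_j$, a tree of \emph{order $j$} is generated as follows.
\begin{itemize}
\item Draw a fresh tree of order $j-1$, and insert it at a uniform position in a copy of $B_j$.
\item Delete each of the other $r_j$ trees independently with probability $\frac12$.
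\item Merge the remaining trees from left to right.
\end{itemize}
The \emph{own label} of a leaf is its label, and the own label of a tree of order $j$ is that of its fresh tree.

The input is the left-to-right merge of the list $B_d$. The own labels of $B_d$ are independent and uniform, and $n\le r_d<2n$. So $F_0\ge n$ with probability at least $\frac34$.

\smallskip\noindent\textbf{Second step: few labels generate its value.}
Fix a triple that is valid on all inputs. For $Y\subseteq S$, let $\langle Y\rangle$ be the closure of $Y$ under $*$. Let $A_j$ be the closure of the values of the trees in $B_1,\dots,B_j$, with $A_0=\emptyset$. Call a member of $B_j$ \emph{new} if its value is not in $A_{j-1}$, and let $W$ be the set of own labels of all new members.

The value of a tree of order $j-1$ with own label $o$ lies in $\langle A_{j-1}\cup\{\phi(o)\}\rangle$. By induction on $j$, it follows that $A_j\subseteq\langle\phi(W)\rangle$. The value of our input is in $A_d$, so it is also the value of an input with labels in $W$. Hence $\hat F\le|W|$.

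We claim that, for $1\le j<d$, a member of $B_{j+1}$ is new with probability at most $4s/r_j$. Write $r=r_j$ and condition on $B_1,\dots,B_{j-1}$. After the insertion, the $r+1$ trees are independent and identically distributed, and the position $i$ of the fresh tree is uniform and independent of them. Fix their values $y_0,\dots,y_r$. For a nonempty $I\subseteq\{0,\dots,r\}$, let $y_I$ be the left-to-right product over $I$. For $x\in S$, put
\[
Z(x)=\{k: x\notin\langle y_l:l\ne k\rangle\}.
\]
Clearly $Z(y_I)\subseteq I$. So at most $2^{r+1-|Z(x)|}$ sets $I$ have $y_I=x$, and $\sum_I2^{|Z(y_I)|}\le2^{s+r+1}$. By Jensen's inequality, the average of $|Z(y_I)|$ over nonempty $I$ is at most $s+1$.

The set $I$ of surviving positions is uniform among the sets that contain $i$, and $y_I\notin A_j$ implies $i\in Z(y_I)$. The latter event has probability
\[
\frac{1}{(r+1)2^r}\sum_I|Z(y_I)|\le\frac{2(s+1)}{r+1}\le\frac{4s}{r},
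\]
which proves the claim.

It follows that $E\hat F\le E|W|\le2s+8s(d-1)\le8sd$. On the other hand, a summary that achieves $\lambda$ in the definition of $L^*$ has $E\hat F\ge\frac9{16}\lambda$ on this input. Hence $L^*\le16sd\le32s\lg(n/s)$.

\smallskip\noindent\textbf{Third step: a matching summary.}
Now put $k=\lfloor s/1028\rfloor$ and $d=\lfloor\lg(n/k)\rfloor-2$, so that $k\ge s/2056$ and $d\ge\lg(n/s)$. Take a table with rows $1,\dots,d$ and $k$ columns. Each object is hashed to at most one cell, and each cell of row $j$ has probability $2^{-j}/k$. For a set $C$ of cells, put
\[
\omega_q(C)=\sum_{(j,r)\in C}(j-q)_+,\qquad q(C)=\min\{q\in\{0,\dots,d\}:\omega_q(C)\le512k\}.
\]

Let $C$ be the set of cells hit by the objects below a node. The state of the node consists of $q(C)$, the cells of $C$ in the rows $j>q(C)$, and one flag for each row. The first two items can be computed in a merge. Indeed $q(C\cup C')\ge\max(q(C),q(C'))$, and $\omega_q$ involves only rows $j>q$. Flag $j$ is set if it is set in a child, or if row $j$ is stored and contains at least $k/2$ cells of $C$. The output is $k/2$ times the number of flags that are set, so it never exceeds $F_0$.

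For a given $q$, the number of possible stored sets is at most
\[
2^{512k}\prod_{i\ge1}(1+2^{-i})^k\le2^{514k}.
\]
The summary therefore uses at most $514k+2d\le s$ bits.

Fix an input with $F_0\ge n$ and a row $j\le d$. A minimal subtree with at least $k2^{j+2}$ distinct objects exists, and it has fewer than $k2^{j+3}$. At its root,
\[
E\,\omega_{j-1}(C)\le k2^{j+3}\sum_{i\ge1}i\,2^{-(j-1+i)}=32k .
\]
So row $j$ is stored there except with probability at most $\frac1{16}$. Each of its cells is empty with probability at most $e^{-4}$, so more than half are empty with probability at most $2e^{-4}<\frac1{16}$. Thus each flag is missing at the root of the input with probability at most $\frac18$. By Markov's inequality, with probability at least $\frac34$ at least half of the flags are set, and then $\hat F\ge kd/4\ge2^{-14}s\lg(n/s)$.
\end{proof}

\section{Conclusions}
On repetition-free data, a small associative summary reduces the logarithmic distance of a lower confidence bound to about $\frac12\lg^2a$, and it certifies about $2^{\sqrt{2\lg n}}$ objects with no error. In the ranges of Theorem~\ref{thm:main}, no merge rule improves the leading constants in these exponents when $s=a^{o(1)}$ and $s=2^{o(\sqrt{\lg n})}$, respectively. Under arbitrary repetitions and at level one, giving up the semilattice laws gains a factor of order $\lg(n/s)$ and no more.

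These results concern extreme confidence levels, and they do not shorten the intervals of \cite{Ale19} at levels such as $95\%$. We have not determined the best power of $s$ in Theorem~\ref{thm:main}(ii). The hard inputs of Theorem~\ref{thm:rep} may have $n^{\Theta(\lg n)}$ leaves, so the case of repetitions in inputs of polynomial length also remains open.

\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:scheme}}\label{app:proof}
We fill the layers from the bottom, so that each layer meets all the sufficiently likely sets of a family fixed in advance. To reach an unlikely set, we then follow its two factors downwards. Both factors require new work only when the set is very unlikely, and a potential function bounds the total cost of such branchings.

\subsection{Parameters and target sets}
For $0\le h\le H$, put
\[
\kappa=1+\tfrac1H,\qquad2^{\Delta}=16M^2,\qquad\ell_h=\sqrt{2(H+1-h)},\qquad
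\theta_h=2^{-\ell_h-\Delta},\qquad c_h=2^{\kappa(\ell_0-\ell_h)} .
\]
Since $M\ge2$, we have $\Delta\le3M$. Also $\sqrt2\le\ell_h\le H+1$, and $\ell_{h-1}-\ell_h=2/(\ell_{h-1}+\ell_h)\ge1/\ell_{h-1}$. Hence
\begin{equation}\label{eq:c}
c_h\ge2^{\kappa/\ell_{h-1}}c_{h-1},\qquad c_h2^{\ell_h}\le2^{\kappa\ell_0}\le8\cdot2^{\sqrt{2H}} .
\end{equation}

Define $f(u)=2^u$ for $0\le u\le2$, and $f(u)=4+4(u-2)\ln2$ for $u\ge2$. This function is increasing and convex, with $f'\le f\ln2$ and $f'<3$. Therefore
\begin{equation}\label{eq:f1}
f(u+v)\le2^vf(u),\qquad1\le f(u)\le1+3u\qquad(u,v\ge0).
\end{equation}
By convexity, $f(u+v)-f(u)-f(v)$ is nondecreasing in each variable, and it vanishes at $u=v=1$. Hence
\begin{equation}\label{eq:f2}
f(u)+f(v)\le f(u+v)\qquad(u,v\ge1).
\end{equation}

For a set $T\subseteq S$ considered at height $h\ge1$, define its \emph{sections} and its \emph{level sets} by
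\[
T_y=\{z:y*z\in T\},\qquad A_T(\beta)=\{y:\nu_{h-1}(T_y)\ge\beta\}.
\]
Let $\mathcal F_H$ consist of $G$ and all singletons. Let $\mathcal F_{h-1}$ consist of all singletons, together with all sections and nonempty level sets of members of $\mathcal F_h$. Each $T$ has at most $2^s$ sections and at most $2^s$ nonempty level sets. So $|\mathcal F_{h-1}|\le2^{s+2}|\mathcal F_h|$, and
\begin{equation}\label{eq:family}
|\mathcal F_h|\le2^{(s+2)(H+1)}\le2^{2M^2}.
\end{equation}

Layer $h$ of a scheme is \emph{saturated} if $P_h$ meets every $T\in\mathcal F_h$ with $\nu_h(T)\ge\theta_h$. Adding states preserves saturation. A set $T\in\mathcal F_h$ is \emph{admissible} if $\nu_h(T)\ge2^{-5M-2(H-h)}$. Its \emph{rarity} is
\[
\rho(T)=\big(\lg(1/\nu_h(T))-\Delta\big)_+ .
\]

\subsection{Reaching one target set}
\begin{lemma}\label{lem:split}
Let $h\ge1$, let $T\in\mathcal F_h$ be admissible, and put $\pi=\nu_h(T)$ and $\theta=\theta_{h-1}$. There is $\beta>0$ such that, with $\alpha=\nu_{h-1}(A_T(\beta))$, one of the following holds:
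\begin{enumerate}
\item[(a)] $\max(\alpha,\beta)\ge\theta$ and $\min(\alpha,\beta)\ge2^{-\kappa}\pi$;
\item[(b)] $\max(\alpha,\beta)<\theta$ and $\alpha\beta\ge2^{-\Delta}\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\alpha(\beta)=\nu_{h-1}(A_T(\beta))$ is nonincreasing, and $\int_0^1\alpha(\beta)\,d\beta=\pi$. Put $\pi'=2^{-\kappa}\pi\in[\pi/4,\pi/2]$. If $\pi'\ge\theta$, then (a) holds with $\beta=\pi'$, because $\alpha(\pi')\ge\pi-\pi'\ge\pi'$.

Assume now that $\pi'<\theta$. If $\alpha(\pi')\ge\theta$, then (a) holds with $\beta=\pi'$. If $\alpha(\theta)\ge\pi'$, then (a) holds with $\beta=\theta$. In the remaining case, $\alpha(\beta)<\theta$ on $[\pi',\theta)$, and
\[
\int_{\pi'}^{\theta}\alpha(\beta)\,d\beta\ge\pi-2\pi'=(1-2^{-1/H})\pi\ge\frac{\pi}{2H}.
\]
By admissibility, $\int_{\pi'}^\theta d\beta/\beta\le\ln(4/\pi)\le(7M+2)\ln2\le8M$. So some $\beta\in[\pi',\theta)$ has $\beta\alpha(\beta)\ge\pi/(16HM)\ge2^{-\Delta}\pi$, which is (b).
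\end{proof}

\begin{lemma}\label{lem:reach}
Suppose that the layers $0,\dots,h-1$ of a scheme are saturated, and let $T\in\mathcal F_h$ be admissible. The scheme can be enlarged so that $P_h$ meets $T$, by adding at most $c_hf(\rho(T)/\ell_h)$ states to each of the layers $0,\dots,h$. Every state $y$ added to $P_0$ has $\nu_0(y)\ge2^{-7M}$.
\end{lemma}
\begin{proof}
We use induction on $h$, noting that the stated bound is at least $1$. For $h=0$, add the most probable state of $T$. Its probability is at least $2^{-5M-2H-s}\ge2^{-7M}$.

For $h\ge1$, take $\alpha$ and $\beta$ from Lemma~\ref{lem:split}, and write $\rho=\rho(T)$ and $\ell=\ell_{h-1}$. We first make $P_{h-1}$ contain some $y\in A_T(\beta)$. We then make it contain some $z\in T_y$, and finally we add the single state $y*z\in T$ to $P_h$. The two intermediate targets belong to $\mathcal F_{h-1}$, and their probabilities are $\alpha$ and at least $\beta$. It remains to bound the number of states added to each lower layer.

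In case (a), one target is already met, by saturation. The other is admissible because $\kappa\le2$, and its rarity is at most $\rho+\kappa$. By induction, \eqref{eq:f1} and \eqref{eq:c}, the cost is at most
\[
c_{h-1}f\big((\rho+\kappa)/\ell\big)\le c_{h-1}2^{\kappa/\ell}f(\rho/\ell)\le c_hf(\rho/\ell_h).
\]

In case (b), put $\rho_1=\lg(1/\alpha)-\Delta$ and $\rho_2=\lg(1/\beta)-\Delta$. Then $\rho_1,\rho_2>\ell$, and $\rho_1+\rho_2\le\lg(1/\pi)-\Delta\le\rho$. In particular $\alpha,\beta\ge\pi$, so both targets are admissible. By induction and \eqref{eq:f2}, the cost is at most
\[
c_{h-1}\big(f(\rho_1/\ell)+f(\rho_2/\ell)\big)\le c_{h-1}f(\rho/\ell)\le c_hf(\rho/\ell_h).\qedhere
\]
\end{proof}

\subsection{Saturating all the layers}
Start from the empty scheme, and saturate the layers $h=0,\dots,H$ in turn. At stage $h$, call a state $y$ \emph{common} if $\nu_h(y)\ge\theta_h2^{-s-1}$. The other states have total probability at most $\theta_h/2$.

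Draw $\lceil4M^2/\theta_h\rceil$ independent states from $\nu_h$. A set of probability at least $\theta_h$ contains none of the common states drawn with probability at most $e^{-2M^2}$. By \eqref{eq:family} and a union bound, there is a set of at most
\[
5M^2/\theta_h=80M^42^{\ell_h}
\]
common states that meets every $T\in\mathcal F_h$ with $\nu_h(T)\ge\theta_h$.

The singleton of a common state is admissible, since $s+1+\ell_h+\Delta\le5M$. Its rarity is at most $s+1+\ell_h$. By Lemma~\ref{lem:reach} and \eqref{eq:f1}, the state can be put into $P_h$ at a cost per layer of at most
\[
c_h\big(4+3(s+1)/\sqrt2\,\big)\le5Mc_h .
\]
By \eqref{eq:c}, stage $h$ therefore adds at most $400M^5c_h2^{\ell_h}\le3200M^52^{\sqrt{2H}}$ states to each layer.

There are $H+1\le M$ stages, so every layer ends with at most $Q$ states. All the states of $P_0$ have probability at least $2^{-7M}$. Finally, $G\in\mathcal F_H$ and $\nu_H(G)\ge\frac14\ge\theta_H$, so the saturated layer $P_H$ meets $G$. \qed

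\end{document}
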